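# OPTIMALITY CRITERIA AND WOLFE DUALITY WITHOUT NORMALITY FOR COERCIVE MULTIOBJECTIVE VARIATIONAL PROBLEMS INVOLVING HIGHER ORDER DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A multiobjective variational problem with derivatives of any order $m$ and pointwise inequality and equality constraints is studied in $W^{m,1}$ under conditions of Tonelli type: convexity and superlinear growth in the highest derivative, together with either a growth bound or full convexity. With no constraint qualification, every efficient objective vector is shown to be a limit of values of the Wolfe dual at points which have polynomial multipliers and satisfy the Euler equation exactly. For convex $C^2$ data satisfying Slater's condition, and a properly efficient solution with bounded highest derivative, multipliers of degree $N$ leave a gap $O(1/N)$. The gap is $O(1/N^2)$ if the partial time derivatives of the constraint functions do not contain the highest derivative. Examples show that both orders are exact, that convergence can be arbitrarily slow without Slater's condition, and that the limit need not be attained. Under pseudoinvexity, a converse duality theorem is obtained without second derivatives.

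*AMS Mathematics Subject Classification:* Primary 90C29, Secondary 49N15, 90C46, 41A25.

*Key words and phrases:* Multiobjective variational problem; efficiency; Wolfe duality; normality; polynomial multipliers; pseudoinvexity.

## 1. Introduction

A dual variational problem supplies lower bounds for a constrained minimum, and a duality theorem says how good those bounds are. Mond and Hanson [20] carried Wolfe's dual over to the calculus of variations. Mond, Chandra and Husain [19] replaced convexity by invexity, and Bector and Husain [2] admitted several objectives. Husain, Ahmed and Mattoo [17] treated multiobjective problems containing second derivatives, for which they stated Fritz John and Karush-Kuhn-Tucker conditions and weak, strong and converse duality. Further dual models continue to appear; see [5].

The Karush-Kuhn-Tucker and strong duality theorems of [17] assume that the efficient solution is *normal*, which means that piecewise smooth multipliers exist for certain scalar subproblems. Normality does not follow from convexity and Slater's condition. It fails for a beam resting on a parabola (Example 2). The Fritz John theorem of [17] fails there too, if the Euler equation is read in the integrated form that weak duality requires.

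Two remedies are known. The first enlarges the class of multipliers to include measures, as in Hager and Mitter [16] and, for nonregular mixed constraints, Dmitruk and Osmolovskii [6]. The second uses asymptotic conditions, as in the recent work of do Monte, Moreira and de Oliveira [7, 21]. These conditions need no constraint qualification, but they leave a residual in the Euler equation. Neither remedy produces feasible points of the dual in [17]. Finite dimensional approximations of dual control problems were analysed by Hager [14] and by Hager and Ianculescu [15], whose error bounds rest on strong convexity and on regularity of the optimal multipliers. Bampou and Kuhn [1] proved convergence of polynomial approximations for continuous linear programs.

Here we keep the dual of [17], admit equality constraints and derivatives of any order, and dispense with normality. Under the Tonelli type conditions (H1)–(H3) of Section 3 we prove the following.

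- Every efficient objective vector is a limit of dual values with polynomial multipliers. No closed range, rank or Slater condition is needed (Theorems 1 and 4).
- For convex $C^2$ problems satisfying Slater's condition, the gap at degree $N$ is $O(1/N)$ at every properly efficient solution with bounded highest derivative. It is $O(1/N^2)$ when the partial time derivatives of the constraint functions are free of the highest derivative (Theorems 2 and 4). Both orders are exact. No independence of the active inequality constraints, strong convexity or regularity of multipliers is assumed. This is the main result, and we know of no earlier estimate of this kind.
- Under pseudoinvexity, every weakly efficient dual value is attained by an efficient primal solution. The second derivatives and the closed range and nondegeneracy hypotheses of [17] are not used (Theorem 5).

Conditions (H1)–(H3) do not occur in [17], and our strong duality theorem is a statement about limits. The examples show that, once normality is given up, neither the limit nor the coercivity condition can be omitted.

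Several tools are borrowed. That minimizers of penalty functions are feasible for Wolfe's dual goes back to Fiacco and McCormick [10]. The derivation of the Euler equation under a growth bound is that of Tonelli and Morrey [3]. Jackson kernels on the sphere are classical [22], and positive polynomial kernels and orthogonal polynomials yield rates in polynomial optimization [4, 9]. The additional point here is that such a kernel nearly commutes with integration, so that it can be applied to all derivatives of an arc at once.

## 2. Invexity and generalized invexity

Fix $m\ge1$. After an affine change of time, let $I=[-1,1]$. For $x\in W^{m,1}(I,R^n)$ put $jx=(x,Dx,\dots,D^mx)$, where $D=d/dt$. Integrands are written $\phi(t,\zeta)$ with $\zeta=(\xi,v)$. Here $v$ stands for $D^mx$ and $\xi$ for $(x,\dots,D^{m-1}x)$.

The values of $x,\dots,D^{m-1}x$ at $t=\pm1$ are prescribed. Let $X^\infty$ be the set of arcs in $W^{m,\infty}$ with these boundary values, and $X_0$ the space of those with zero boundary values. For $\Psi(x)=\int_I\phi(t,jx)\,dt$ write
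$$\Psi'(u)\eta=\int_I\phi_\zeta(t,ju)^Tj\eta\,dt .$$

**Definition 1 (Invexity).** $\Psi$ is invex if there is a map $\eta:X^\infty\times X^\infty\to X_0$ such that $\Psi(x)-\Psi(u)\ge\Psi'(u)\eta(x,u)$.

**Definition 2 (Pseudoinvexity).** $\Psi$ is pseudoinvex if there is such a map for which $\Psi'(u)\eta(x,u)\ge0$ implies $\Psi(x)\ge\Psi(u)$.

Convex functionals are invex, and invex functionals are pseudoinvex. A sum of functionals which are invex with the same $\eta$, as assumed in [17], is invex. We shall use only the fact that a stationary point of a pseudoinvex functional minimizes it on $X^\infty$.

## 3. Variational problem and optimality conditions

The signs $\le$ and $<$ between vectors are understood componentwise, and $e=(1,\dots,1)^T$. We consider the problem

$$\text{(VPE)}\qquad\text{Minimize }\ F(x)=\Big(\int_If^1(t,jx)\,dt,\dots,\int_If^p(t,jx)\,dt\Big)$$
$$\text{subject to}\quad x\in X,\qquad g(t,jx)\le0,\quad h(t,jx)=0\quad\text{a.e. on }I.$$

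The functions $f,g,h$ are continuously differentiable and have finitely many components; $h$ may be absent. The set $X$ consists of the arcs in $W^{m,1}$ with the prescribed boundary values along which $f$ and $g$ are integrable. If the constraints bound $D^mx$, all feasible arcs lie in $X^\infty$. The problem is called *convex* if the $f^i$ and $g^j$ are convex in $\zeta$ and $h$ is affine in $\zeta$.

The following conditions are assumed in all lemmas and theorems.

**(H1)** The $f^i$ and $g^j$ are convex in $v$, and $h$ is affine in $v$.

**(H2)** $\sum_if^i(t,\xi,v)\ge\Theta(|v|)-C(1+|\xi|)$, where $\Theta\ge0$ is continuous and $\Theta(s)/s\to\infty$ as $s\to\infty$.

**(H3)** Either the problem is convex, or on each bounded set of $\xi$ we have $|f_\zeta|+|g_\zeta|\le CW$, where $W=1+|v|+|f|+|g|$.

By (H1), on bounded sets of $\xi$,
$$f^i,\ g^j\ge-C(1+|v|),\qquad |h|+|h_\zeta|\le C(1+|v|).\tag{1}$$

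**Definition 3 (Efficient solution).** A feasible $\bar x$ is efficient if no feasible $x$ has $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$. It is weakly efficient if no feasible $x$ has $F(x)<F(\bar x)$.

A *weight* is a vector $\lambda>0$ with $\lambda^Te=1$. A *multiplier* is a pair $(y,z)$ of bounded piecewise smooth functions with $y\ge0$. Put
$$G(x;y,z)=\int_I\big(y^Tg(t,jx)+z^Th(t,jx)\big)dt,\qquad V(x;y,z)=F(x)+G(x;y,z)e .$$
The Lagrangian $L(x;\lambda,y,z)=\lambda^TV(x;y,z)$ has the integrand $K=\lambda^Tf+y^Tg+z^Th$. Its Euler equation $\sum_{r=0}^m(-D)^rK_{x^{(r)}}=0$ is always understood in the integrated form
$$L'(u;\lambda,y,z)\eta=0\qquad\text{for all }\eta\in X_0.\tag{2}$$

We need the following classical facts. Weak convergence refers to $W^{m,1}$, and weak compactness and semicontinuity are sequential.

**Proposition 1 ([12], [18]).** *(a) A family of arcs with the prescribed boundary values on which $\int_I\Theta(|D^mx|)dt$ is bounded is relatively weakly compact. Weak convergence implies uniform convergence of the derivatives of order less than $m$.*

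*(b) Let $\phi$ be measurable in $t$, continuous in $\zeta$, convex in $v$, and at least $-C(1+|v|)$ on each bounded set of $\xi$. Then $\int_I\phi(t,jx)dt\in(-\infty,\infty]$ is weakly lower semicontinuous.*

Let $c\in R^p$, let $\Lambda$ be a compact convex set of weights, and let $Y$ be a compact convex set of multipliers lying in a finite dimensional space. Define
$$\Pi(x)=\max_{(y,z)\in Y}G(x;y,z),\qquad\Phi(x)=\max_{\lambda\in\Lambda}\lambda^T(F(x)-c)+\Pi(x).\tag{3}$$

**Lemma 1.** *If $u$ minimizes $\Phi$ on $X$, then $u\in X^\infty$, and (2) holds for some $\lambda\in\Lambda$ and $(y,z)\in Y$ which attain the maxima in (3) at $u$.*

*Proof.* Write $w=(\lambda,y,z)$. Suppose first that the growth bound in (H3) holds. Gronwall's inequality gives
$$W(t,\zeta+\zeta')\le CW(t,\zeta)\quad\text{for $\xi$ and $\zeta'$ in bounded sets.}\tag{4}$$
Hence $u+X_0\subset X$, and $K_\zeta(t,ju)$ is integrable. For each $\eta\in X_0$, dominated convergence gives
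$$L(u+s\eta;w)=L(u;w)+sL'(u;w)\eta+o(s)$$
uniformly on $\Lambda\times Y$. The forms $L'(u;w)$ with $w$ maximizing make up a compact convex set in a finite dimensional space of linear forms on $X_0$. If this set did not contain $0$, some $\eta$ would make all of them negative. Then $\Phi(u+s\eta)<\Phi(u)$ for small $s>0$, a contradiction. This proves (2).

Suppose next that the problem is convex. Then $X$ is convex, and $L(x;w)-\lambda^Tc$ is convex in $x$ and affine and continuous in $w$. The minimax theorem [8] gives a maximizing $w$ such that $u$ minimizes $L(\cdot\,;w)$ on $X$. For $x\in X^\infty$, monotone convergence of difference quotients shows that $\delta_x=K_\zeta(t,ju)^T(jx-ju)$ is integrable and that $\int_I\delta_x\ge0$. By convexity,
$$|K_\zeta(t,ju)|\le\max_{|\zeta'|\le1}K(t,jx+\zeta')-K(t,ju)-\delta_x ,$$
so $K_\zeta(t,ju)$ is integrable. Replacing $x$ by $x+s\eta$ with $s\in R$ gives (2).

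In both cases, (2) and the du Bois-Reymond lemma show that $K_v(t,ju)$ agrees a.e. with an absolutely continuous function. It is therefore bounded. Along $u$, convexity in $v$, (1) and (H2) give
$$(\min_i\lambda_i)\,\Theta(|v|)-C(1+|v|)\le K(t,\xi,v)\le K(t,\xi,0)+K_v^Tv\le C(1+|v|).$$
Thus $D^mu$ is bounded. $\square$

For $0<\varepsilon\le1/p$, let $\Lambda_\varepsilon$ be the set of weights with $\lambda\ge\varepsilon e$. For $R>0$, let $Y_{N,R}$ be the set of multipliers whose components are polynomials of degree at most $N$ and whose $L^1$ norms have sum at most $R$.

**Lemma 2.** *Fix $c$, and take $\Lambda=\Lambda_\varepsilon$ and $Y=Y_{N,R}$ in (3).*

*(a) $\Phi$ is weakly lower semicontinuous, its sublevel sets are weakly compact, and it attains its minimum on $X$. On $\{\Phi\le0\}$, the vector $F(x)$ and the derivatives of $x$ of order less than $m$ are bounded independently of $\varepsilon,N,R$.*

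*(b) Let $\Phi_N$ correspond to $Y_{N,N}$ and any $\varepsilon_N$. If $\Phi_N(x_N)\le0$, every subsequence of $(x_N)$ has a further subsequence converging weakly to a feasible arc.*

*Proof.* (a) Since $e/p\in\Lambda_\varepsilon$ and $0\in Y_{N,R}$, we have $\Pi\ge0$ and $\Phi\ge e^T(F-c)/p$. The lower derivatives are bounded by $C(1+\|D^mx\|_1)$. Hence (H2) bounds $\int_I\Theta(|D^mx|)$ on each sublevel set, and Proposition 1(a) applies.

By (1), each $F_i$ is bounded below on this set. As $e^TF$ is bounded above, $F$ is bounded, and so is $\Pi$. Constant multipliers now bound each $\int_Ig^j$ from above. By Proposition 1(b), weak limits belong to $X$ and $\Phi$ is lower semicontinuous.

(b) The same argument bounds $\Pi(x_N)$ by a constant $C$ and gives a weakly convergent subsequence, with $f$ integrable along its limit $x$. Fix a polynomial multiplier $(y,z)$ and $\rho>0$. Then $\rho(y,z)\in Y_{N,N}$ for large $N$, so $\rho\,G(x;y,z)\le C$. As $\rho$ is arbitrary, $G(x;y,z)\le0$. Constant $y$ show that $g$ is integrable along $x$. The Weierstrass approximation theorem then gives $g\le0$ and $h=0$ a.e. $\square$

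**Theorem 1 (Karush-Kuhn-Tucker conditions without constraint qualification).** *Let $\bar x$ be efficient for (VPE). For every $N\ge p$ there are $u_N\in X^\infty$, a weight $\lambda_N$ and a polynomial multiplier $(y_N,z_N)$ of degree at most $N$ which satisfy (2), such that*
$$F(u_N)\to F(\bar x),\qquad G(u_N;y_N,z_N)\to0 .$$
*The sequence $(u_N)$ is relatively weakly compact, and its cluster points are efficient solutions with objective vector $F(\bar x)$. If $\bar x$ is the only such solution, then $u_N\to\bar x$ in $C^{m-1}$.*

*Proof.* Take $c=F(\bar x)$, $\Lambda=\Lambda_{1/N}$ and $Y=Y_{N,N}$. Let $u_N$ minimize $\Phi$, and take $\lambda_N,y_N,z_N$ from Lemma 1. Since $\Phi(\bar x)=0$, we have $\Phi(u_N)\le0$. The vectors $F(u_N)$ are bounded, so
$$\max_i\,(F_i(u_N)-c_i)+G(u_N;y_N,z_N)\le C/N,\qquad G(u_N;y_N,z_N)\ge0.\tag{5}$$
By Lemma 2(b), any subsequence has a further one converging weakly to a feasible $x^*$. Along it,
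$$F_i(x^*)\le\liminf F_i(u_N)\le\limsup F_i(u_N)\le c_i .$$
Efficiency of $\bar x$ forces equality for every $i$. Hence $F(u_N)\to c$, and (5) gives the second limit. $\square$

To estimate the speed of convergence we use the following averaging operator.

**Lemma 3.** *For each $N\ge1$ there is a symmetric function $k(t,s)\ge0$ on $I\times I$, polynomial of degree at most $N$ in each variable, with $\int_Ik(t,s)ds=1$. Put $Tw(t)=\int_Ik(t,s)w(s)ds$. With an absolute constant $C$, the following hold.*

*(a) $\big|\int_Ik(t,s)(s-t)\,ds\big|+\int_Ik(t,s)(s-t)^2ds\le CN^{-2}$.*

*(b) $|t-s|\,k(t,s)\le C$.*

*(c) For absolutely continuous $w$,*
$$Tw(t)-w(-1)-\int_{-1}^tT(Dw)=\int_IE(t,s)\,Dw(s)\,ds,$$
*where $|E|\le1$ and $\int_I|E(t,s)|ds\le CN^{-2}$.*

*Proof.* Let $\nu=\lfloor N/3\rfloor+1$ and
$$J(\cos\vartheta)=c_\nu\Big(\frac{\sin(\nu\vartheta/2)}{\sin(\vartheta/2)}\Big)^6 .$$
This is a nonnegative polynomial of degree at most $N$ in $\cos\vartheta$. Choose $c_\nu$ so that, for $P$ on the unit sphere of $R^3$, the function $Q\mapsto J(P\cdot Q)$ is a probability density for area. Then $c_\nu$ has order $N^{-4}$, and
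$$J(P\cdot Q)\le CN^2(1+N|P-Q|)^{-6}.\tag{6}$$
Put $\gamma=P\cdot Q$. Its distribution does not depend on $P$, and by (6) the mean of $1-\gamma=|P-Q|^2/2$ is at most $CN^{-2}$.

If $P$ has height $t$, the height $s$ of $Q$ has density
$$k(t,s)=\int_0^{2\pi}J\big(ts+\sqrt{(1-t^2)(1-s^2)}\cos\chi\big)\,d\chi .$$
Odd powers of $\cos\chi$ integrate to zero, so $k$ is a symmetric polynomial of the stated degree.

(a) We have $(s-t)^2\le|P-Q|^2$, and the mean of $s-t$ for given $\gamma$ is $-(1-\gamma)t$.

(b) Write $t=\cos\vartheta$ and $s=\cos\vartheta'$ with $\vartheta,\vartheta'\in[0,\pi]$. Put $d=2|\sin\frac{\vartheta-\vartheta'}2|$ and $\rho=(\sin\vartheta\sin\vartheta')^{1/2}$. Then
$$|P-Q|^2=d^2+4\rho^2\sin^2(\chi/2),\qquad|t-s|=d\,(\rho^2+d^2/4)^{1/2}.$$
By (6), $k\le CN^2(1+Nd)^{-4}(1+N\rho)^{-1}$, and (b) follows.

(c) Fubini's theorem gives the identity with
$$E(t,s)=\int_s^1k(t,s')\,ds'-\int_{-1}^tk(s,t')\,dt'.$$
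This is a difference of two probabilities, so $|E|\le1$. By continuity it suffices to prove the integral bound for $|t|<1$.

For given $\gamma\in(-1,1)$, the height of $Q$ is distributed as $\gamma t+\sqrt{(1-t^2)(1-\gamma^2)}\cos\chi$ with $\chi$ uniform. Hence $E$ is the mean over $\gamma$ of
$$E_\gamma=\Pr\big(\sqrt{(1-t^2)(1-\gamma^2)}\cos\chi\ge\alpha\big)-\Pr\big(\sqrt{(1-s^2)(1-\gamma^2)}\cos\chi\ge\beta\big),$$
where $\alpha=s-\gamma t$ and $\beta=\gamma s-t$. Observe that $|\alpha-\beta|=(1-\gamma)|s+t|\le2(1-\gamma)$ and that
$$\Delta:=(1-t^2)(1-\gamma^2)-\alpha^2=(1-s^2)(1-\gamma^2)-\beta^2 .$$

Where $\Delta>0$, the two probabilities are $\pi^{-1}\operatorname{arccot}(\alpha/\sqrt\Delta)$ and $\pi^{-1}\operatorname{arccot}(\beta/\sqrt\Delta)$. There $|E_\gamma|\le2(1-\gamma)/(\pi\sqrt\Delta)$, while $\int_{\Delta>0}ds/(\pi\sqrt\Delta)=1$.

Where $\Delta\le0$ and $|s|<1$, the two probabilities are the indicators of $\alpha<0$ and of $\beta<0$. These differ only if $|s-\gamma t|\le2(1-\gamma)$.

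Thus $\int_I|E_\gamma|ds\le6(1-\gamma)$, and averaging over $\gamma$ proves (c). $\square$

A convex problem satisfies *Slater's condition* if some $x_0\in X^\infty$ and $\delta>0$ satisfy $g^j(t,jx_0)\le-\delta$ for all $j$ and $h(t,jx_0)=0$ a.e., and if $\eta\mapsto h_\zeta\,j\eta$ maps $X_0$ onto $L^\infty$. The last requirement is void when $h$ is absent. For convex problems, proper efficiency is equivalent to minimizing $\bar\lambda^TF$ for some weight $\bar\lambda$ [11], and we use it in this form.

**Theorem 2 (Karush-Kuhn-Tucker conditions with a rate).** *Let (VPE) be convex, with $C^2$ data, and satisfy Slater's condition. Let $\bar x\in X^\infty$ be feasible and minimize $\bar\lambda^TF$ among the feasible arcs of $X^\infty$, for some weight $\bar\lambda$. Put $\kappa=2$ if the partial derivatives $g_t$ and $h_t$ do not depend on $v$, and $\kappa=1$ otherwise.*

*Then there are $\varepsilon,R,C>0$ such that, for every $N\ge1$, equation (2) has a solution $u_N\in X^\infty$, $\lambda_N\in\Lambda_\varepsilon$, $(y_N,z_N)\in Y_{N,R}$ with*
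$$|V(u_N;y_N,z_N)-F(\bar x)|+\int_I|y_N^Tg(t,j\bar x)|\,dt\le CN^{-\kappa}.\tag{7}$$

*Proof.* Put $\phi=\bar\lambda^Tf$ and $\phi^*=\bar\lambda^TF(\bar x)$. Let $\Gamma$ be the list of the components of $g$, $h$ and $-h$.

*Step 1: a Lipschitz minorant of the problem.* Fix $\rho>\|j\bar x\|_\infty$. For $\psi\in\Gamma\cup\{\phi\}$ define
$$\hat\psi(t,\zeta)=\max_{|\zeta'|\le\rho}\big\{\psi(t,\zeta')+\psi_\zeta(t,\zeta')^T(\zeta-\zeta')\big\}.$$
This function is convex and uniformly Lipschitz in $\zeta$. It satisfies $\hat\psi\le\psi$, with equality if $|\zeta|\le\rho$ or if $\psi$ is affine. Moreover,
$$|\hat\psi(t,\zeta)-\hat\psi(s,\zeta)|\le C|t-s|(1+|\zeta|).\tag{8}$$
For $x\in X^\infty$ let
$$S(x)=\int_I\hat\phi(t,jx)\,dt,\qquad \nu(x)=\max_{\psi\in\Gamma}\|\hat\psi(\cdot,jx)_+\|_\infty .$$
We claim that for some $R>0$,
$$S(x)+R\,\nu(x)\ge\phi^*\qquad\text{for all }x\in X^\infty.\tag{9}$$

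Suppose $\nu(x)=0$. For small $s>0$ the arc $x_s=\bar x+s(x-\bar x)$ satisfies $|jx_s|\le\rho$ and is feasible. Hence $\phi^*\le S(x_s)\le(1-s)\phi^*+sS(x)$, which gives (9).

For general $x$, the open mapping theorem gives $x'\in X^\infty$ with $h(t,jx')=0$ and $\|jx'-jx\|_\infty\le C\nu(x)$. Then $\nu':=\nu(x')\le C\nu(x)$. The function $\nu$ vanishes at $(\delta x'+\nu'x_0)/(\delta+\nu')$. By the case just treated and convexity,
$$S(x')\ge\phi^*-\nu'\,(S(x_0)-\phi^*)/\delta .$$
Since $S$ is Lipschitz, (9) follows.

*Step 2: the solution of the Euler equation.* Fix $0<\varepsilon<\min_i\bar\lambda_i$. In (3) take $c=F(\bar x)$, $\Lambda=\Lambda_\varepsilon$ and $Y=Y_{N,R}$. Let $u=u_N$ minimize $\Phi$, and take $\lambda_N,y_N,z_N$ from Lemma 1. Then $\Phi(u)\le\Phi(\bar x)=0$. Write $ju=\zeta=(\xi,v)$. By Lemma 2(a), $\xi$ is bounded independently of $N$.

No such bound is available for $v$. We therefore introduce a number $M\ge1$, to be fixed later, and put
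$$\tau=\int_{\{|v|>M\}}|v|\,dt,\qquad\omega=MN^{-2}+\tau .$$
In Steps 3–5, $C$ is independent of $N$ and $M$, and $C_M$ is independent of $N$. We have
$$|\xi(t)-\xi(s)|\le C(M|t-s|+\tau).\tag{10}$$

*Step 3: averaging the arc.* Let $\tilde x$ have the prescribed values at $-1$ and satisfy $D^m\tilde x=Tv$. Put $\epsilon_r=D^r\tilde x-T(D^ru)$. Then $\epsilon_m=0$, and by Lemma 3(c),
$$\epsilon_r(t)=\int_{-1}^t\epsilon_{r+1}-\int_IE(t,s)D^{r+1}u(s)\,ds\qquad(r<m).$$
The last integral is at most $C\omega$ in norm. Hence $\|\epsilon_r\|_\infty\le C\omega$ for all $r$.

Lemma 3(a) gives $\int_Ik(1,s)(1-s)ds\le CN^{-2}$, so (10) yields $|T\xi(1)-\xi(1)|\le C\omega$. Thus $\tilde x$ misses the boundary values at $1$ by at most $C\omega$. Subtracting a Hermite polynomial of degree at most $2m-1$, we obtain $x\in X^\infty$ with $\|jx-T\zeta\|_\infty\le C\omega$. The Lipschitz property and Jensen's inequality give
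$$\hat\psi(t,jx(t))\le\int_Ik(t,s)\,\hat\psi(t,\zeta(s))\,ds+C\omega,\qquad\psi\in\Gamma\cup\{\phi\}.\tag{11}$$

*Step 4: the constraints.* Let $\psi\in\Gamma$ and $t\in I$. Place the polynomial $Rk(t,\cdot)$, with the appropriate sign, in the component of $(y,z)$ belonging to $\psi$, and set the other components to zero. This is an element of $Y_{N,R}$, so
$$R\int_Ik(t,s)\,\psi(s,\zeta(s))\,ds\le\Pi(u).\tag{12}$$
By (8),
$$\hat\psi(t,\zeta(s))\le\psi(s,\zeta(s))+C|t-s|(1+|v(s)|).$$
The integral of the last term against $k(t,s)ds$ is at most $C(M/N+\tau)$. To see this, use Lemma 3(a) and the Schwarz inequality where $|v|\le M$, and Lemma 3(b) where $|v|>M$.

If $\kappa=2$, then $\psi_t$ is a locally Lipschitz function of $(t,\xi)$ alone. By (10),
$$\hat\psi(t,\zeta(s))\le\psi(t,\zeta(s))\le\psi(s,\zeta(s))+(t-s)\psi_t(t,\xi(t))+C|t-s|(M|t-s|+\tau).$$
By Lemma 3(a), the last two terms contribute at most $C\omega$.

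In either case, (11) and (12) give
$$R\,\nu(x)\le\Pi(u)+C(MN^{-\kappa}+\tau).\tag{13}$$

*Step 5: the objective.* Integrate (11) over $t$ with $\psi=\phi$, and interchange the integrals. If $|v(s)|\le M$, then $\hat\phi\le\phi$, Taylor's formula in $t$, the symmetry of $k$ and Lemma 3(a) give
$$\int_Ik(t,s)\,\hat\phi(t,\zeta(s))\,dt\le\phi(s,\zeta(s))+C_MN^{-2}.$$
If $|v(s)|>M$, the left side is at most $C|v(s)|$. At such points, (1) and (H2) give $\phi(s,\zeta(s))\ge\sigma(M)|v(s)|$, where $\sigma$ is independent of $N$ and $\sigma(M)\to\infty$ as $M\to\infty$. Therefore
$$S(x)\le\bar\lambda^TF(u)+C_MN^{-2}+(C-\sigma(M))\tau .$$
Together with (9) and (13), this gives
$$\phi^*\le\bar\lambda^TF(u)+\Pi(u)+C_MN^{-\kappa}+(C-\sigma(M))\tau .\tag{14}$$
Fix $M$ so large that $\sigma(M)\ge C$.

*Step 6: the vector estimate.* For every $b\in R^p$,
$$|b|\le C\Big[\big(\max_{\lambda\in\Lambda_\varepsilon}\lambda^Tb\big)_++\big(-\bar\lambda^Tb\big)_+\Big].\tag{15}$$
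Indeed, for a fixed small $\vartheta>0$, the set $\Lambda_\varepsilon$ contains $(1-\vartheta)\bar\lambda+\vartheta e_i$ for each coordinate vector $e_i$. This bounds every $b_i$ from above. Since $\bar\lambda>0$, the lower bound for $\bar\lambda^Tb$ then bounds every $b_i$ from below.

Apply (15) to $b=V(u;y_N,z_N)-c=F(u)-c+\Pi(u)e$. The maximum in (15) equals $\Phi(u)\le0$, and $\bar\lambda^Tb\ge-CN^{-\kappa}$ by (14). Hence $|b|\le CN^{-\kappa}$.

Finally, convexity and (2) give $L(\bar x;\lambda_N,y_N,z_N)\ge L(u;\lambda_N,y_N,z_N)$, that is,
$$\int_Iy_N^Tg(t,j\bar x)\,dt\ge\lambda_N^Tb .$$
The integrand is nonpositive, and (7) follows. $\square$

**Remark.** The case $\kappa=2$ includes all constraints that do not contain $D^mx$, all autonomous constraints, and all bounds $a(t)\le D^rx\le b(t)$ with $0\le r\le m$.

## 4. Wolfe type duality

We associate with (VPE) the dual

$$\text{(WD)}\qquad\text{Maximize }\ V(u;y,z)$$
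$$\text{subject to}\quad u\in X^\infty,\quad\lambda\text{ a weight},\quad(y,z)\text{ a multiplier},\quad\text{and (2)}.$$

For $m=2$, with no equality constraints, this is the dual model of [17]. Let $d_N(\bar x)$ be the infimum of $|V(u;y,z)-F(\bar x)|$ over the feasible points of (WD) whose multipliers are polynomials of degree at most $N$.

**Theorem 3 (Weak duality).** *Let $(u,\lambda,y,z)$ be feasible for (WD), and let $L=L(\cdot\,;\lambda,y,z)$ be pseudoinvex. Then $u$ minimizes $L$ on $X$, and every feasible $x$ of (VPE) satisfies*
$$\lambda^TF(x)\ge\lambda^TV(u;y,z).$$
*In particular, $F(x)\le V(u;y,z)$ is possible only with equality.*

*Proof.* By (2), $u$ minimizes $L$ on $X^\infty$. Let $x\in X$.

If the problem is convex, then $L(x)\ge L(u)+L'(u)(x-u)$. The last term vanishes, because $K_\zeta(t,ju)$ is bounded and $X_0$ is dense in $W_0^{m,1}$.

Otherwise, replace $D^mx$ by zero where $|D^mx|>M$, integrate, and restore the boundary values by a Hermite polynomial. This gives arcs $x_M\in X^\infty$. By (4) and dominated convergence, $L(x_M)\to L(x)$ as $M\to\infty$. So again $L(x)\ge L(u)$.

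For feasible $x$ we have $\lambda^TF(x)\ge L(x)$, which completes the proof. $\square$

**Theorem 4 (Strong duality).** *(a) If $\bar x$ is efficient for (VPE), then $d_N(\bar x)\to0$.*

*(b) Under the hypotheses of Theorem 2, $d_N(\bar x)\le CN^{-\kappa}$.*

*(c) Suppose that all the Lagrangians are pseudoinvex and that $\bar x$ is feasible. Then no dual value $V\neq F(\bar x)$ satisfies $V\ge F(\bar x)$. If $F(\bar x)$ is a limit of dual values, then $\bar x$ is weakly efficient.*

*Proof.* Parts (a) and (b) follow from Theorems 1 and 2, and the first assertion of (c) from Theorem 3. If a feasible $x$ had $F(x)<F(\bar x)$, then $F(x)<V$ for every dual value $V$ close to $F(\bar x)$, contrary to Theorem 3. $\square$

**Theorem 5 (Converse duality).** *Let $(\bar u,\bar\lambda,\bar y,\bar z)$ be feasible for (WD), with value $\bar V$. Suppose that no dual value $V$ satisfies $V>\bar V$, and that $\bar L=L(\cdot\,;\bar\lambda,\bar y,\bar z)$ is pseudoinvex.*

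*Then (VPE) has an efficient solution $x^*\in X^\infty$ with $F(x^*)=\bar V$. It satisfies (2) with $(\bar\lambda,\bar y,\bar z)$, and $\bar y^Tg(t,jx^*)=0$ a.e. If $\bar L$ has only one minimizer in $X^\infty$, then $x^*=\bar u$.*

*Proof.* Fix $0<\varepsilon<\min_i\bar\lambda_i$, and take $c=\bar V$ and $\Lambda=\Lambda_\varepsilon$ in (3). Let $\bar\Phi$ correspond to $Y=\{(\bar y,\bar z)\}$, and $\Phi_N$ to $Y=Y_{N,N}$. Put $b(x)=V(x;\bar y,\bar z)-\bar V$. Theorem 3 gives $\bar\lambda^Tb\ge0$ on $X$. By (15),
$$\bar\Phi\ge0,\qquad|b|\le C\bar\Phi .$$
The set $A=\{x\in X:\bar\Phi(x)=0\}$ is weakly closed in $X$ and contains $\bar u$, and $b$ vanishes on it. By Lemma 2(a), $\Phi_N$ attains a minimum $\gamma_N$ on $A$. We claim that $\gamma_N\le0$.

Fix $N$ and let $0<s<1$. The function $(1-s)\bar\Phi+s\Phi_N$ has the form (3) with $Y=(1-s)(\bar y,\bar z)+sY_{N,N}$. It is lower semicontinuous and at least $s\Phi_N$, so it has a minimizer $u_s$. Comparison with the points of $A$ gives
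$$(1-s)\bar\Phi(u_s)+s\Phi_N(u_s)\le s\gamma_N.\tag{16}$$
Thus $\Phi_N(u_s)\le\gamma_N$, and $\bar\Phi(u_s)\to0$ as $s\to0$. The weak cluster points of $(u_s)$ therefore lie in $A$, and lower semicontinuity gives $\Phi_N(u_s)\to\gamma_N$. Now (16) yields $\bar\Phi(u_s)=o(s)$, and so $b(u_s)=o(s)$.

By Lemma 1, $u_s$ belongs to a feasible point of (WD) whose value is
$$\bar V+b(u_s)+s\big(\Phi_N(u_s)-\bar\Phi(u_s)\big)e=\bar V+s\gamma_Ne+o(s).$$
If $\gamma_N>0$, this exceeds $\bar V$ in every component for small $s$. This contradiction proves the claim.

Choose $x_N\in A$ with $\Phi_N(x_N)\le0$. By Lemma 2(b), a subsequence converges weakly to a feasible $x^*\in A$. By lower semicontinuity, $\bar\lambda^TF(x^*)\le\bar\lambda^T\bar V$. Since $b(x^*)=0$, this means $G(x^*;\bar y,\bar z)\ge0$. Feasibility then forces $\bar y^Tg(t,jx^*)=0$ a.e., and so $F(x^*)=\bar V$.

By Theorem 3, $x^*$ is efficient and minimizes $\bar L$ on $X$. Lemma 1, applied with one-point sets $\Lambda$ and $Y$, gives $x^*\in X^\infty$ and (2). The last assertion follows because $\bar u$ also minimizes $\bar L$. $\square$

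The following examples show that Theorem 4 is sharp already for $m=2$. They have one objective, which may be repeated to obtain any $p$. In the first three, $n=1$, $f=\frac12\ddot x^2$, and $g$ is affine in $\zeta$. The Lagrangian is then quadratic, so every feasible point of (WD) satisfies
$$F(\bar x)-V=\tfrac12\|\ddot u-\ddot{\bar x}\|_2^2-\int_Iy\,g(t,j\bar x)\,dt.\tag{17}$$

**Example 1 (The order $1/N$ is exact).** Let $g=\dot x-t\ddot x-t^2$, and take the boundary values of $\bar x=t|t|/2$. Then $g(t,j\bar x)=-t^2$. Every feasible $x$ has $\dot x(0)\le0$, since otherwise $\ddot x$ would not be integrable near $0$. Hence
$$F(x)-F(\bar x)\ge\int_I(\ddot x-\ddot{\bar x})\operatorname{sgn}t\,dt=-2\dot x(0)\ge0,$$
and $\bar x$ is optimal. The arc with $x_0(-1)=-\frac12$ and $\dot x_0=|t|-\frac13(1-4|t|+3t^2)$ has the same boundary values and gives $g\equiv-\frac13$. So Slater's condition holds.

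If $y$ has degree at most $N$, then (2) makes $\ddot u$ a polynomial of degree at most $N+1$. For the Legendre polynomials $P_i$ of odd degree,
$$\int_IP_i\operatorname{sgn}t\,dt=\frac{2\,(P_{i-1}(0)-P_{i+1}(0))}{2i+1},\qquad P_{2r}(0)=(-1)^r4^{-r}\binom{2r}r .$$
Since $\|P_i\|_2^2=2/(2i+1)$, each odd $i>N+1$ contributes at least a constant multiple of $i^{-2}$ to $\|\ddot u-\operatorname{sgn}\|_2^2$. By (17), $d_N(\bar x)\ge c_0/N$ for some $c_0>0$.

**Example 2 (The order $1/N^2$ is exact, and the limit is not attained).** Let $g=1-4t^2-x$, with zero boundary values, and let $\bar x=1-3t^2+2|t|^3$. Then $0\le\bar x\le1$ and $g(t,j\bar x)\le-t^2$. Also
$$\int_I\ddot{\bar x}\,\ddot\eta\,dt=24\,\eta(0)\qquad\text{for }\eta\in W_0^{2,1}.\tag{18}$$
Feasible arcs have $x(0)\ge1$, so $\bar x$ is optimal, with $F(\bar x)=12$. Slater's condition holds with $x_0=2\bar x$.

Suppose that the gap (17) is at most $1$. Taking $\eta=\bar x$ in (2) gives
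$$\int_Iy\ge\int_Iy\bar x=\int_I\ddot u\,\ddot{\bar x}\ge24-\sqrt{48}>1 .$$
The gap is at least $\int_It^2y$. It is therefore positive for every multiplier, polynomial or not.

Now let $y$ have degree at most $N$. Choose an even $q\le N+3$ with $2q-1\ge N+2$. Gauss quadrature with $q$ nodes is exact for $y$ and $t^2y$. Its weights are positive, and its nodes satisfy $|t_i|\ge\sin\frac{\pi}{4q+2}$ by Bruns' inequalities [23, Theorem 6.21.2]. Hence $\int_It^2y\ge c_0N^{-2}\int_Iy$, and $d_N(\bar x)\ge c_0N^{-2}$ for some $c_0>0$.

If $(\lambda,y)$ is a Fritz John pair at $\bar x$ with $y$ integrable, complementary slackness gives $y=0$ a.e., and then (18) gives $\lambda=0$. This is the failure mentioned in the introduction.

**Example 3 (No rate holds without Slater's condition).** Let $\delta_N<\frac12$ decrease to $0$. By equivalence of norms, there are constants $B_N\ge1$ such that $\int_I|y|\le B_N\int_{1/2}^1|y|$ for polynomials of degree at most $N$. Choose $a\in C^\infty(I)$, positive except at $0$, with $a=1$ on $[\frac12,1]$ and $a\le1/B_N$ on $[-\delta_N,\delta_N]$ for every $N$.

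Multiply the constraint of Example 2 by $a(t)$. The feasible set is unchanged, and $ay$ takes the place of $y$. If $y\ge0$ has degree at most $N$, at least half of $\int_Iay$ comes from $|t|>\delta_N$. The argument of Example 2 gives $d_N(\bar x)\ge\delta_N^2/2$, which may tend to zero arbitrarily slowly.

**Example 4 (Condition (H2) cannot be omitted).** Let $n=2$, $f=\frac12\ddot x_1^2$ and $g=1-4t^2-x_1+tx_2$, with zero boundary values. The problem is convex and satisfies Slater's condition. Feasibility still forces $x_1(0)\ge1$, so the minimum is $12$, attained at $(\bar x,0)$ with $\bar x$ as in Example 2. The Euler equation for $x_2$ reads $ty=0$. Thus $y=0$ a.e. and $u_1=0$, and every dual value is $0$.

## 5. Natural boundary values

Suppose that no boundary values are prescribed. Take $X^\infty=X_0=W^{m,\infty}$, so that (2) includes the transversality conditions. Replace (H2) by
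$$\sum_if^i\ge\Theta(|v|)+\alpha|x|-C,\qquad\alpha>0 .$$
A bound on $e^TF$ then bounds $\|x\|_1$ and $\int_I\Theta(|D^mx|)$, and hence all derivatives of order less than $m$. This supplies the compactness used in Lemma 2. The Hermite corrections become unnecessary, and the remaining arguments are unchanged. Theorems 1–5 therefore hold in this setting as well.

## 6. Nonlinear programming

If time and derivatives are absent, the two problems become

$$\text{(NP)}\qquad\text{Minimize }f(x)\quad\text{subject to}\quad g(x)\le0,\ h(x)=0,$$
$$\text{(ND)}\qquad\text{Maximize }f(u)+\big(y^Tg(u)+z^Th(u)\big)e$$
$$\text{subject to}\quad\lambda^Tf_x+y^Tg_x+z^Th_x=0,\quad y\ge0,\quad\lambda>0,\quad\lambda^Te=1 .$$

Suppose that the data are $C^1$ and that $\sum_if^i$ has bounded sublevel sets. Lemmas 1 and 2 then hold on $X=R^n$ with constant multipliers, and so do Theorems 1, 3, 4(a), 4(c) and 5, with the same proofs. For one objective, Theorem 1 reduces to the convergence of a penalty method, as in [10]. The rates of Theorem 2 have no static counterpart, because for convex programs Slater's condition already provides a multiplier in $R^l$, where $l$ is the number of constraints [13].
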